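\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Invariance Pressure of Curves and Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} This paper studies the invariance pressure of initial sets without volume. An upper bound is given for every compact subset of a relatively compact control set with a regular periodic orbit in its interior. Exact formulas are obtained for hyperbolic linear systems with a smooth nonlinearity which is bounded, has bounded derivatives and has small Lipschitz constant in the state. They require a controllability condition on jets, which is shown to be generic. In a nonempty open set of $k$-dimensional $C^r$-submanifolds, with $k$ at most the stable dimension if $r>1$, a generic submanifold has the pressure corresponding to dimension $k/r$. If the system is a saddle with one unstable direction, an open and dense set of smooth curves has pressure $P(jf)/j$, where $P$ is the pressure of a ball and $j$ is a positive integer depending on the curve. Every $j$ occurs on an open set of curves, while for linear systems only $j=1$ does.

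\medskip
\textbf{AMS subject classification. 93C15, 37B40, 58A20, 94A17}

\section{Introduction}

Invariance pressure is the growth rate of a weighted count of the controls needed to keep all states of a set $K$ inside a set $Q$. It is due to Colonius, Cossich and Santana \cite{CSC19,CCS18}. For the zero potential it is the invariance entropy of Colonius and Kawan \cite{CK09}, whose relation to data rates is treated in Kawan \cite{Kaw13}. In \cite{CCS20}, Colonius, Cossich and Santana extend a result of Kawan \cite{Kaw11} to an upper bound for the pressure of every compact subset $K$ of a control set. Their lower bound, however, needs $K$ to have positive volume, and their formula for linear systems needs interior points. Positive volume is also assumed in the lower bounds for hyperbolic and partially hyperbolic systems in \cite{DSK16,KDS,Kaw20}. For thin sets, \cite{CK09} bounds the outer invariance entropy by a Lipschitz constant times the box dimension of $K$. Yao \cite{Yao} uses a Cantor set of initial states, but there the entropy is caused by a thin set $Q$.

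We keep $Q$ large and ask what the invariance pressure of a curve or a submanifold is. The answer is not determined by its dimension. Each control function has its own stable manifold. For a linear system all of them are parallel, but for a nonlinear system many of them pass through the same point, and the controller can select one which osculates $K$. Hence the order of contact that can be achieved enters the pressure.

The main results are expressed by the functionals
\[
\Pi_s(f)=\inf\Big\{\rho_1^++\dots+\rho_{\lfloor s\rfloor}^++(s-\lfloor s\rfloor)\rho_{\lfloor s\rfloor+1}^++\frac1T\int_0^Tf(\omega(t))\,dt\Big\},\quad s\ge0.
\]
The infimum runs over periodic orbits, with period $T$, control $\omega$ and Lyapunov exponents $\rho_1\ge\dots\ge\rho_d$, and terms with index beyond $d$ are omitted. We consider $\dot x=Ax+g(x,u)$ in $\R^d$, where $A$ is hyperbolic, $g$ and its derivatives are bounded, and $D_xg$ is small. We assume a controllability condition on jets which holds for generic $g$.
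\begin{itemize}
\item Let $K$ be a $k$-dimensional $C^r$-submanifold in the interior of the control set. If $r>1$, suppose that its jets of order less than $r$ are interior to the set of jets contained in stable manifolds. Then its pressure is at most $\Pi_{k/r}(f)$, with equality for Baire generic such $K$ (Theorem \ref{thm:sub}).
\item Let $d\ge2$ and let $A$ have exactly one unstable direction. Then an open and dense set of smooth curves splits into nonempty open classes $\mathcal C_1,\mathcal C_2,\dots$, and the pressure on $\mathcal C_j$ is $\Pi_{1/j}(f)=\Pi_1(jf)/j$ (Theorem \ref{thm:curves}). So the invariance entropies of these curves are exactly $h,h/2,h/3,\dots$, where $h$ is the entropy of a ball.
\end{itemize}
The system $\dot y=y+\sin z$, $\dot z=-z+u$ already shows both effects.

Several tools come from elsewhere. The interpolated sum of exponents is the logarithmic form of the singular value function of Douady and Oesterl\'e \cite{DO} and Falconer \cite{Fal}. The exponent $k/r$ and the use of Taylor polynomials in volume estimates are familiar from Yomdin \cite{Yom83,Yom87}. Controls which are regular for all initial states were studied by Coron \cite{Cor} and applied to invariance entropy in \cite{DSK16}. For control of diffeomorphisms and their jets see Agrachev and Caponigro \cite{AC}.

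Section \ref{S2} fixes the setting. Section \ref{S3} proves the upper bound, without hyperbolicity, and Section \ref{S4} proves two lower bounds. They are combined in Section \ref{S5}. Section \ref{S6} treats linear systems, the genericity of the jet condition, and examples.

\section{Preliminaries}\label{S2}

This section introduces control systems and their action on jets, then invariance pressure, and finally the class of systems for which formulas will be proved. We write $a^+=\max\{0,a\}$, and $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ for the singular values of a matrix $X$. The letters $C,c$ denote positive constants which may change from line to line. They never depend on the time horizon $\tau$, the control $\omega$ or the scale $\delta$.

\subsection{Control systems and prolongation}

Let $M$ be a $d$-dimensional Riemannian manifold and let $U\subset\R^m$ be compact and convex with nonempty interior. We consider
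\begin{equation}\label{sys}
\dot x(t)=F(x(t),\omega(t)),\quad\omega\in\U,
\end{equation}
where $F$ is $C^\infty$ on $M\times U$ and $\U$ consists of the measurable functions $\R\to U$. The solutions $\varphi(t,x,\omega)=\varphi_{t,\omega}(x)$ are assumed to exist for all times.

A \emph{control set} is a maximal set $D$ such that every point of $D$ has a forward trajectory in $D$ and can be steered arbitrarily close to every other point of $D$. If $\inte D\ne\emptyset$, then $D$ has the \emph{no-return property}: a trajectory segment with both ends in $D$ lies in $D$; see \cite{Kaw13} or \cite[Section 2.2]{DSK16}.

A control is \emph{interior} if its values lie in a compact subset of $\inte U$. For such a control, the pair $(\omega,x)$ is \emph{regular} on $[0,t]$ if the linearization along its trajectory is controllable on $[0,t]$. Equivalently, the derivative of $\varphi(t,x,\cdot)$ on $L^\infty([0,t],\R^m)$ is onto at $\omega$. Regularity on a subinterval suffices. For a regular pair, the inverse function theorem gives the following.
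\begin{itemize}
\item[(LC)] There are neighborhoods $V$ of $x$ and $V'$ of $\varphi(t,x,\omega)$ such that every point of $V$ can be steered to every point of $V'$ in time $t$.
\end{itemize}
A pair $(\omega,x)$ is \emph{$T$-periodic} if $\omega$ is $T$-periodic and $\varphi(T,x,\omega)=x$. Its \emph{Lyapunov exponents} $\rho_1\ge\dots\ge\rho_d$ are the numbers $T^{-1}\log|\lambda|$, where $\lambda$ runs through the eigenvalues of $D\varphi_{T,\omega}(x)$ with multiplicities. A \emph{regular periodic pair} is a $T$-periodic pair with interior control which is regular on $[0,T]$.

Let $J^N_k$ be the manifold of $N$-jets of $k$-dimensional submanifolds of $M$. Two submanifolds have the same $N$-jet at a point if they admit parametrizations there with the same Taylor polynomial of order $N$. In particular $J^0_k=M$. The diffeomorphisms $\varphi_{t,\omega}$ act on $J^N_k$. This action is the solution map of a smooth control system on $J^N_k$, the \emph{prolongation} of (\ref{sys}), whose vector fields are the prolongations of the fields $F(\cdot,u)$. Regularity and (LC) apply to this system as well.

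\subsection{Invariance pressure}

A pair $(K,Q)$ of nonempty sets is \emph{admissible} if $K$ is compact and every point of $K$ has a forward trajectory in $Q$. A set $\mathcal S\subset\U$ is \emph{$(\tau,K,Q)$-spanning} if each $x\in K$ satisfies $\varphi([0,\tau],x,\omega)\subset Q$ for some $\omega\in\mathcal S$. For a potential $f\in C(U,\R)$ put $S_\tau f(\omega)=\int_0^\tau f(\omega(t))\,dt$ and
\[
a_\tau(f,K,Q)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{S_\tau f(\omega)},\qquad
P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),
\]
with the infimum over all spanning sets. The invariance entropy is $h_{inv}(K,Q)=P_{inv}(0,K,Q)$.

For $s\ge0$ let $c_i(s)=\min\{1,(s-i+1)^+\}$. For $\rho=(\rho_1\ge\dots\ge\rho_d)$ define
\begin{equation}\label{Lambda}
\Lambda_s(\rho):=\sum_{i=1}^dc_i(s)\rho_i^+=\min_{a\ge0}\Big\{sa+\sum_{i=1}^d(\rho_i-a)^+\Big\}.
\end{equation}
The identity holds because $c_i\rho_i^+\le c_ia+(\rho_i-a)^+$ and $\sum c_i\le s$. Equality is attained at $a=\rho^+_{\lfloor s\rfloor+1}$ if $s<d$, and at $a=0$ otherwise.

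\subsection{Semilinear hyperbolic systems}

Write $x=(y,z)\in\R^n\times\R^{d-n}$ with $1\le n\le d$. Superscripts $y,z$ denote components of maps. Consider
\begin{equation}\label{semi}
\dot x(t)=Ax(t)+g(x(t),\omega(t)),\quad\omega\in\U,
\end{equation}
under the following hypothesis.
\begin{itemize}
\item[(H)] $A=\operatorname{diag}(A^+,A^-)$, where the eigenvalues of $A^+$ have positive and those of $A^-$ have negative real parts. The map $g$ and each of its partial derivatives are bounded on $\R^d\times U$, and $\sup\|D_xg\|<\varepsilon_A$.
\end{itemize}
The number $\varepsilon_A>0$ depends only on $A$ and is determined in the proofs of Lemmas \ref{lem:LP} and \ref{lem:dist}. Hyperbolic linear systems are the case $g=Bu$. Fix $\alpha>0$ such that $2\alpha$ is smaller than all $|\operatorname{Re}\lambda|$ and all nonzero $|\operatorname{Re}(\lambda-\lambda')|$, for eigenvalues $\lambda,\lambda'$ of $A$. Put $L=\|A\|+\varepsilon_A$, so that $\varphi_{\tau,\omega}$ has Lipschitz constant $e^{L\tau}$.

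The next lemma collects standard consequences of the Lyapunov--Perron method.

\begin{lemma}\label{lem:LP}
Under {\rm(H)} the following hold.

(i) For all $\tau>0$, $\omega$ and $(v,z)\in\R^d$ there is a unique solution with $z(0)=z$ and $y(\tau)=v$. Its initial value $y(0)=Y_{\tau,\omega}(v,z)$ is smooth in $(v,z)$. On bounded sets, $Y_{\tau,\omega}$ and each of its derivatives are bounded uniformly in $\tau$ and $\omega$.

(ii) Two solutions on $[0,\tau]$ with the same control satisfy
\[
|x_1(t)-x_2(t)|\le C\big(e^{-\alpha t}|z_1(0)-z_2(0)|+e^{-\alpha(\tau-t)}|y_1(\tau)-y_2(\tau)|\big).
\]

(iii) The points with bounded forward trajectory under $\omega$ form the graph $W_\omega=\{y=w_\omega(z)\}$ of a smooth map. The map $w_\omega$ and each of its derivatives are bounded uniformly in $z$ and $\omega$. If $\omega^t=\omega$ on $[0,t)$, then $w_{\omega^t}\to w_\omega$ with all derivatives as $t\to\infty$.

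(iv) Every $T$-periodic control $\omega$ has a unique $T$-periodic solution, and these solutions are uniformly bounded. Its stable manifold is $W_\omega$. It has $n$ exponents $\ge\alpha$ and $d-n$ exponents $\le-\alpha$.
\end{lemma}

\begin{proof}
The solutions in (i) are the fixed points of
\begin{align*}
y(t)&=e^{A^+(t-\tau)}v-\int_t^\tau e^{A^+(t-t')}g^y(x(t'),\omega(t'))\,dt',\\
z(t)&=e^{A^-t}z+\int_0^te^{A^-(t-t')}g^z(x(t'),\omega(t'))\,dt'.
\end{align*}
The kernels are bounded by $C_Ae^{-2\alpha|t-t'|}$. Hence, for small $\varepsilon_A$, the right-hand side is a $\frac12$-contraction in every norm $\sup|x(t)|/\beta(t)$ with $\beta(t')\le e^{\alpha|t-t'|}\beta(t)$. For $\beta=1$ it is a smooth map of $(x(\cdot),v,z)$ whose derivatives are bounded uniformly in $\tau,\omega$. The implicit function theorem gives (i). Taking for $\beta$ the bracket in (ii) gives (ii).

The same equations with $\tau=\infty$ and without the $v$-term give the first two claims of (iii). By (ii), $|w_{\omega^t}-w_\omega|\le Ce^{-\alpha t}$, and the derivatives converge by interpolation.

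The analogous equations on $\R$ give a unique bounded entire solution, with a uniform bound. It is $T$-periodic if $\omega$ is. By (ii) with $\tau\to\infty$, it attracts $W_\omega$, uniformly on compact subsets. Estimate (ii) passes to solutions of the variational equation, and with $\tau=2t$ it excludes exponents in $(-\alpha,\alpha)$. Since $\dim W_\omega=d-n$, assertion (iv) follows.
\end{proof}

For $\tau>0$ and $\omega\in\U$, extend $\omega|_{[0,\tau)}$ periodically. Let $\rho(\tau,\omega)$ be the exponents of the corresponding periodic solution, and put $\Lambda_s(\tau,\omega)=\Lambda_s(\rho(\tau,\omega))$. Then $0\le\Lambda_s(\tau,\omega)\le sL$. We define
\begin{equation}\label{Pi}
\Pi_s(f):=\inf_{T>0,\ \omega\in\U}\Big\{\Lambda_s(T,\omega)+\frac1TS_Tf(\omega)\Big\}.
\end{equation}

\begin{definition}
For $N\ge1$ and $1\le k\le d-n$, let $\Sigma^N_k\subset J^N_k$ be the set of $N$-jets of $k$-dimensional submanifolds contained in some $W_\omega$. For $N=0$ and any $k$, let $\Sigma^0_k=\Sigma^0=\bigcup_\omega W_\omega$. Put $\Omega^N_k=\inte\overline{\Sigma^N_k}$ and $\Omega^0=\Omega^0_k$.
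\end{definition}

A jet is \emph{nonvertical} if its tangent space meets $\R^n\times\{0\}$ only in $0$. All $0$-jets count as nonvertical. By Lemma \ref{lem:LP}(iii), every jet in $\overline{\Sigma^N_k}$ is nonvertical. Our controllability condition is the following.
\begin{itemize}
\item[(R$_{k,N}$)] For every $t>0$ there is an interior control $\omega$ such that, for every nonvertical $\xi\in J^N_k$, the pair $(\omega,\xi)$ is regular on $[0,t]$ for the prolongation.
\end{itemize}
For $N=0$ we write (R$_0$). Projecting jets to their base points shows that (R$_{k,N}$) implies (R$_0$). By Proposition \ref{prop:gen}, all these conditions hold for generic $g$.

\section{An upper bound for thin initial sets}\label{S3}

In this section we consider a general system (\ref{sys}) and a control set $D$ with nonempty interior and compact closure. Let $(\omega_0,x_0)$ be a regular $T$-periodic pair with $x_0\in\inte D$ and exponents $\rho$, and put $G=\varphi_{T,\omega_0}$.

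Let $W_{loc}$ be a local strong stable manifold of $G$ at $x_0$; cf.\ \cite{HPS}. It is a smooth disc, possibly a point, tangent to the sum of the generalized eigenspaces with negative exponents. It satisfies $G(W_{loc})\subset W_{loc}$, and $G^l\to x_0$ uniformly on it.

\begin{definition}
A compact set $K$ is \emph{$s$-compressible} for $(\omega_0,x_0)$ if there are $C,t_0>0$ and a compact set $W'$, mapped into $W_{loc}$ by an iterate of $G$, with the following property. For every $\delta\in(0,1)$ there is a set of at most $C\delta^{-s}$ pairs $(t,\omega)\in[0,t_0]\times\U$ such that each $x\in K$ satisfies $\operatorname{dist}(\varphi(t,x,\omega),W')\le\delta$ for one of them.
\end{definition}

\begin{theorem}\label{thm:upper}
If $K\subset D$ is $s$-compressible for $(\omega_0,x_0)$, then for every $Q\supset D$ and every $f\in C(U,\R)$
\[
P_{inv}(f,K,Q)\le\Lambda_s(\rho)+\frac1TS_Tf(\omega_0).
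\]
\end{theorem}

\begin{proof}
We steer $K$ into a very thin tube around $W_{loc}$ and then let the tube widen at a prescribed rate $a>0$. Fix $a$ and $\varepsilon>0$, and let $n$ be the number of nonnegative exponents. Choose coordinates $(y,z)\in\R^n\times\R^{d-n}$ centered at $x_0$ in which $W_{loc}$ is locally $\{y=0\}$ and $DG(0)=\operatorname{diag}(G_+,G_-)$.

\textbf{Step 1: One block.} We have $\sigma_i(G_+^q)^{1/q}\to e^{\rho_iT}$ as $q\to\infty$. So we can fix $q\in\mathbb N$ such that $\lambda:=e^{aqT}\ge2$, $\|G_-^q\|\le\frac14$, and the image of the unit ball under $G_+^q$ is covered by balls of radius $\lambda/2$ with centers $v_1,\dots,v_\kappa$, where
\begin{equation}\label{kappa}
\log\kappa\le qT\Big(\sum_i(\rho_i-a)^++\varepsilon\Big).
\end{equation}
By regularity there is a linear map $p\mapsto\mu_p$ from $\R^n$ to $L^\infty([0,qT],\R^m)$ such that
\[
H(y,z,p):=\varphi(qT,(y,z),\omega_0+\mu_p)
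\]
satisfies $D_pH^y(0)=I$. The map $H$ is smooth near $0$, and $H^y(0,z,0)=0$. Hence there is $C_1$ such that, for all small $b$ and $|y|,|z|,|p|\le b$,
\[
|H^y-G_+^qy-p|\le C_1b(|y|+|p|),\qquad|H^z|\le\tfrac12|z|+C_1(|y|+|p|).
\]
Put $C_2=1+\max|v_i|$ and $\mathcal T(\delta)=\{|y|\le\delta,\ |z|\le b\}$. Fix $b$ so small that $C_1C_2b\le1$ and $\mathcal T(b)\subset D$. Then fix $\delta_0\in(0,1)$ with $\max\{\lambda,C_2,2C_1C_2\}\delta_0\le b$. We also require that, for $|p|\le C_2\delta_0$, the control $\omega_0+\mu_p$ has values in $U$ and satisfies $f(\omega_0+\mu_p)\le f(\omega_0)+\varepsilon$ almost everywhere.

Let $\delta\le\delta_0$ and $(y,z)\in\mathcal T(\delta)$. Choose $i$ with $|G_+^qy-\delta v_i|\le\lambda\delta/2$ and take $p=-\delta v_i$. Then $|H^y|\le\lambda\delta/2+\delta\le\lambda\delta$ and $|H^z|\le b$. Thus $\kappa$ controls suffice to steer $\mathcal T(\delta)$ into $\mathcal T(\lambda\delta)$ in time $qT$.

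\textbf{Step 2: Counting.} Given $\tau$, let $l=\lceil\tau/(qT)\rceil$ and $\delta=\delta_0\lambda^{-l}$. A fixed iterate of $G$ maps $W'$ into $\{y=0,\ |z|\le b/2\}$, and so it maps the $c\delta$-neighborhood of $W'$ into $\mathcal T(\delta)$. By compressibility, $C\delta^{-s}$ controls steer $K$ into $\mathcal T(\delta)$ in bounded time.

Continue each of them with $l$ blocks from Step 1. This gives at most $C\delta^{-s}\kappa^l$ controls. Every point of $K$ is steered by one of them into $\mathcal T(\delta_0)\subset D$ at some time $\ge\tau$. By the no-return property they form a $(\tau,K,Q)$-spanning set. Each of them satisfies $S_\tau f(\omega)\le\tau(T^{-1}S_Tf(\omega_0)+\varepsilon)+C$. With (\ref{kappa}) we obtain
\[
P_{inv}(f,K,Q)\le sa+\sum_i(\rho_i-a)^++\frac1TS_Tf(\omega_0)+2\varepsilon.
\]
Let $\varepsilon\to0$, take the infimum over $a>0$, and use (\ref{Lambda}).
\end{proof}

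\begin{corollary}\label{cor:box}
Let $K\subset D$ be compact with upper box dimension $s$, and let $Q\supset D$. Then
\[
P_{inv}(f,K,Q)\le\inf\Big\{\Lambda_s(\rho)+\frac1TS_Tf(\omega_0)\Big\},
\]
with the infimum over all regular periodic pairs $(\omega_0,x_0)$ with $x_0\in\inte D$.
\end{corollary}

\begin{proof}
By (LC), all points of a neighborhood of $x_0$ can be steered to $x_0$ in time $T$. By approximate controllability and compactness, all points of $K$ can therefore be steered to $x_0$ within a bounded time. These trajectories stay in the compact set $\overline D$, so the corresponding maps $\varphi_{t,\omega}$ are uniformly Lipschitz on balls of a fixed radius around the steered points. For $s'>s$, cover $K$ by $C\delta^{-s'}$ balls of radius $c\delta$ centered in $K$, and steer the centers to $x_0$. Thus $K$ is $s'$-compressible with $W'=\{x_0\}$. Apply Theorem \ref{thm:upper} and let $s'\downarrow s$.
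\end{proof}

\begin{remark}
Replacing $s$ by $d$ gives the upper bound of \cite[Theorem 3.1]{CCS20}, and for $f=0$ that of \cite{Kaw11}. The correction of trajectories through the linearization in Step 1 follows the idea of \cite{Kaw11}.
\end{remark}

\section{Two lower bounds}\label{S4}

Here we consider system (\ref{semi}) under (H). No controllability is needed. For $R>0$ define the compact sets
\[
\Gamma^R_{\tau,\omega}:=\{(Y_{\tau,\omega}(v,z),z);\ |v|\le R,\ |z|\le R\}.
\]
They consist of the initial states with $|z(0)|\le R$ and $|y(\tau)|\le R$. Consequently,
\begin{equation}\label{nbhd}
\operatorname{dist}(x,\Gamma^R_{\tau,\omega})\le e^{-L\tau}\quad\text{implies}\quad x\in\Gamma^{R+1}_{\tau,\omega}.
\end{equation}
Both lower bounds rest on a mass distribution principle.

\begin{lemma}\label{lem:mass}
Let $(K,Q)$ be admissible with $Q\subset\{|x|\le R\}$, and let $\tau,E>0$. Suppose that a probability measure $\mu$ on $K$ satisfies $\mu(\Gamma^R_{\tau,\omega})\le Ee^{-\tau\Lambda_s(\tau,\omega)}$ for all $\omega$. Then $a_\tau(f,K,Q)\ge E^{-1}e^{\tau\Pi_s(f)}$ for all $f$.
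\end{lemma}

\begin{proof}
Uncountable spanning sets have infinite weight. If $\mathcal S$ is countable and spanning, the sets $\Gamma^R_{\tau,\omega}$, $\omega\in\mathcal S$, cover $K$. By (\ref{Pi}),
\[
1\le E\sum_{\omega\in\mathcal S}e^{-\tau\Lambda_s(\tau,\omega)}\le Ee^{-\tau\Pi_s(f)}\sum_{\omega\in\mathcal S}e^{S_\tau f(\omega)}.\qedhere
\]
\end{proof}

The next lemma compares the expansion along a bounded trajectory with that along the periodic one.

\begin{lemma}\label{lem:dist}
For $R>0$ and $s\ge0$ there is $c>0$ such that, for all $\tau,\omega$ and $|v|,|z|\le R$,
\[
\prod_{i=1}^n\sigma_i\big(D_vY_{\tau,\omega}(v,z)^{-1}\big)^{c_i(s)}\ge c\,e^{\tau\Lambda_s(\tau,\omega)}.
\]
\end{lemma}

\begin{proof}
Let $x(\cdot)$ be the solution with data $(v,z)$ and let $x_*(\cdot)$ be the periodic solution for $\omega|_{[0,\tau)}$. Put $X=D\varphi_{\tau,\omega}(x(0))$ and $X_*=D\varphi_{\tau,\omega}(x_*(0))$.

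\textbf{Step 1:} $\sigma_i(X_*)\le C\sigma_i(X)$ for all $i$. Let $E(t)$ and $E_*(t)$ be the values of $D_xg$ along the two solutions. By Lemma \ref{lem:LP}(ii), $\|E-E_*\|\le C\beta$, where $\beta(t)=e^{-\alpha\min\{t,\tau-t\}}$.

The eigenvalues of the operator $\mathcal AZ=AZ-ZA$ have real parts which vanish or exceed $2\alpha$ in modulus. Given a matrix function $\Phi$ with $\|\Phi\|\le\beta$, solve $\dot Z=\mathcal AZ+\Phi$ so that the stable, central and unstable components of $Z$ vanish at $0$, $\tau/2$ and $\tau$, respectively. Then $\|Z\|\le C_A'\beta$, with $C_A'$ depending only on $A$. For the stable and unstable components this follows from $\beta(t')\le e^{\alpha|t-t'|}\beta(t)$. For the central component, the kernel grows polynomially, while $\beta(t')=e^{-\alpha|t-t'|}\beta(t)$ for $t'$ between $t$ and $\tau/2$.

If $4C_A'\varepsilon_A\le1$, the contraction principle now gives a solution of
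\[
\dot Z=\mathcal AZ+EZ-ZE_*+E-E_*
\]
with $\|Z\|\le C\beta$. Multiplication by $I+Z(t)$ carries solutions of $\dot\xi=(A+E_*)\xi$ to solutions of $\dot\xi=(A+E)\xi$. There is $t_1$, independent of $\tau$ and $\omega$, with $\|Z\|\le\frac12$ on $[t_1,\tau-t_1]$. Transition matrices over intervals of length at most $2t_1$ are bounded together with their inverses. Hence $X_*=M_1XM_2$ with bounded matrices $M_1,M_2$, which proves the claim.

\textbf{Step 2:} Write $X$ in blocks according to $(y,z)$. Then $X_{11}=(D_vY_{\tau,\omega})^{-1}$ and
\[
X=\begin{pmatrix}I&0\\X_{21}X_{11}^{-1}&I\end{pmatrix}
\begin{pmatrix}X_{11}&0\\0&S\end{pmatrix}
\begin{pmatrix}I&X_{11}^{-1}X_{12}\\0&I\end{pmatrix},\quad S=X_{22}-X_{21}X_{11}^{-1}X_{12}.
\]
The matrices $X_{11}^{-1}$, $-X_{11}^{-1}X_{12}$, $X_{21}X_{11}^{-1}$ and $S$ are the partial derivatives of $(v,z)\mapsto(y(0),z(\tau))$. They are bounded by Lemma \ref{lem:LP}(ii). Therefore $\sigma_i(X)\le C(\sigma_i(X_{11})+\|S\|)\le C\sigma_i(X_{11})$ for $i\le n$.

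By Step 1 and Weyl's inequality between eigenvalues and singular values,
\[
\sigma_1(X_{11})\cdots\sigma_l(X_{11})\ge c\,e^{\tau(\rho_1+\dots+\rho_l)}\quad\text{for }0\le l\le n,
\]
where $\rho=\rho(\tau,\omega)$. For $s\ge n$ the assertion is the case $l=n$. For $s<n$ it is a weighted geometric mean of the cases $l=\lfloor s\rfloor$ and $l=\lfloor s\rfloor+1$.
\end{proof}

\begin{lemma}\label{lem:vol}
Let $R,s,\eta>0$. For all sufficiently large $\tau$, all $\omega$ and $z$, and every ball $\mathbb B\subset\R^n$ of radius $\delta\le1$,
\[
\operatorname{vol}\{y\in\mathbb B;\ (y,z)\in\Gamma^R_{\tau,\omega}\}\le e^{\eta\tau}\delta^{n-s}e^{-\tau\Lambda_s(\tau,\omega)}.
\]
\end{lemma}

\begin{proof}
We may assume $|z|\le R$. Since $\Lambda_s\le sL$, the claim is trivial for $\delta\le e^{-L\tau}$, so let $\delta>e^{-L\tau}$. With $Y=Y_{\tau,\omega}(\cdot,z)$, the volume equals the integral of $|\det DY|$ over $\{|v|\le R,\ Y(v)\in\mathbb B\}$.

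Cover $\{|v|\le R\}$ by $Ce^{\eta\tau/2}$ cubes of side $e^{-\eta\tau/(2n)}$, and fix an integer $q>2nL/\eta$. On one such cube let $\widetilde Y$ be the Taylor polynomial of $Y$ of degree $q$ at the center. By Lemma \ref{lem:LP}(i), for large $\tau$ we have $|Y-\widetilde Y|\le\delta$ and $\|DY-D\widetilde Y\|\le\delta$ on the cube. Hence
\[
\sigma_i(DY)=\min\{\sigma_i(DY),\delta\}\max\{1,\sigma_i(DY)/\delta\}\le\min\{\sigma_i(DY),\delta\}\big(1+\sigma_i(D\widetilde Y/\delta)\big).
\]
The inequality $\min\{\sigma^{-1},\delta\}\le\sigma^{-c_i(s)}\delta^{1-c_i(s)}$ and Lemma \ref{lem:dist} now give, for $|v|\le R$,
\[
|\det DY|\le C\delta^{n-s}e^{-\tau\Lambda_s(\tau,\omega)}\prod_{i=1}^n\big(1+\sigma_i(D\widetilde Y/\delta)^2\big)^{1/2}.
\]
The last product is the area element of the graph of the polynomial map $\widetilde Y/\delta$. Where $Y(v)\in\mathbb B$, this graph lies in a cube of side $4$ in $\R^{2n}$.

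By the Cauchy--Binet formula, the area element is at most the sum of the absolute Jacobians of the $\binom{2n}{n}$ coordinate projections of the graph. By B\'ezout's theorem, a point has at most $q^n$ nondegenerate preimages under each of them. So the area in question is at most $\binom{2n}{n}(4q)^n$. Summing over the cubes proves the lemma.
\end{proof}

For real $r\ge1$ let $C^r([0,1]^k,\R^d)$ be the usual Banach space, which is a H\"older space if $r$ is not an integer. The image of a map $\gamma$ is denoted by $K_\gamma$.

\begin{theorem}\label{thm:lowgen}
Assume {\rm(H)} and let $k\in\mathbb N$, $r\ge1$. There is a residual set of maps $\gamma\in C^r([0,1]^k,\R^d)$ such that
\[
P_{inv}(f,K_\gamma,Q)\ge\Pi_{k/r}(f)
\]
for every $f$ and every bounded $Q$ for which $(K_\gamma,Q)$ is admissible.
\end{theorem}

\begin{proof}
Put $s=k/r$ and $\kappa_\omega=e^{-\tau\Lambda_s(\tau,\omega)}$, so that $\kappa_\omega\ge e^{-kL\tau}$. Let $\mathcal G(R,\eta)$ be the set of maps $\gamma$ for which there are $\tau\ge1/\eta$ and a nonempty finite set $\Theta\subset[0,1]^k$ with
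\begin{equation}\label{good}
\frac{\#\{\theta\in\Theta;\ \gamma(\theta)\in\Gamma^R_{\tau,\omega}\}}{\#\Theta}\le e^{(2k+3)\eta\tau}\kappa_\omega\quad\text{for all }\omega\in\U.
\end{equation}
By Lemma \ref{lem:mass}, the assertion holds for every $\gamma\in\bigcap_{l\in\mathbb N}\mathcal G(l,1/l)$. By (\ref{nbhd}), the set $\mathcal G(R+1,\eta)$ lies in the interior of $\mathcal G(R,\eta)$. It therefore suffices to show that each $\mathcal G(R,\eta)$ is dense. Fix $\gamma_0$ and let $\tau$ be large.

\textbf{Step 1: A random perturbation.} Fix an integer $p\ge L/\eta$ and put $b=\lceil e^{\eta\tau}\rceil$. The cube $[0,1]^k$ has level $0$. Divide each cube of level $i-1$ into $b^k$ equal cubes, and call the concentric cubes of half their side the cubes of level $i$. Let $\Theta$ be the set of centers of the cubes of level $p$. A cube of level $i$ has side $(2b)^{-i}$ and contains the fraction $b^{-ki}$ of $\Theta$.

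For a cube $\Delta$ of level $i\ge1$, let $\chi_\Delta$ be a rescaled copy of a fixed smooth function, equal to $1$ on $\Delta$ and supported inside the doubled cube. Let $\zeta_\Delta$ be independent random vectors, uniformly distributed in the unit ball of $\R^n$. Define
\[
\gamma=\gamma_0+\sum_{i=1}^p\delta_i\sum_{\Delta\text{ of level }i}\chi_\Delta\cdot(\zeta_\Delta,0),\qquad\delta_i=b^{-r(i+1)}.
\]
The supports within one level are disjoint. Hence $\|\gamma-\gamma_0\|_{C^r}\le C\sum_i\delta_i(2b)^{ri}\le Cb^{-r}$, which tends to $0$ as $\tau\to\infty$. For $\theta\in\Theta$, the value $\gamma(\theta)$ depends only on the $\zeta_\Delta$ with $\theta\in\Delta$.

\textbf{Step 2: One control.} Fix $\omega$, write $\Gamma=\Gamma^{R+1}_{\tau,\omega}$, and let $\nu_\omega$ be the fraction of $\theta\in\Theta$ with $\gamma(\theta)\in\Gamma$. The moment $\mathbb E\nu_\omega^l$ is the average, over $(\theta_1,\dots,\theta_l)\in\Theta^l$, of the probability that all $l$ image points lie in $\Gamma$.

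Fix $\theta_1,\dots,\theta_{l-1}$. The points $\theta_l$ which equal one of them form a fraction at most $lb^{-kp}\le l\kappa_\omega$ of $\Theta$. For any other $\theta_l$, let $i\ge1$ be the first level at which the cube $\Delta\ni\theta_l$ contains none of the earlier points. The fraction of $\theta_l$ with a given $i$ is at most $lb^{-k(i-1)}$. Condition on all random vectors except $\zeta_\Delta$. This determines $\gamma(\theta_1),\dots,\gamma(\theta_{l-1})$, while $\gamma^y(\theta_l)$ is uniformly distributed in a ball of radius $\delta_i$. By Lemma \ref{lem:vol}, the conditional probability of $\gamma(\theta_l)\in\Gamma$ is at most
\[
Ce^{\eta\tau}\delta_i^{-s}\kappa_\omega=Ce^{\eta\tau}b^{k(i+1)}\kappa_\omega.
\]
Summing over $i$ gives $\mathbb E\nu_\omega^l\le l\,m_\omega\,\mathbb E\nu_\omega^{l-1}$, where $m_\omega=Ce^{\eta\tau}b^{2k}\kappa_\omega$ and $C$ is independent of $l$. Thus $\mathbb E\nu_\omega^l\le l!\,m_\omega^l$ and $\mathbb E\exp(\nu_\omega/(2m_\omega))\le2$. Markov's inequality yields
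\begin{equation}\label{tail}
\mathbb P\big(\nu_\omega>2e^{\eta\tau}m_\omega\big)\le2\exp(-e^{\eta\tau}).
\end{equation}

\textbf{Step 3: All controls.} By Kolmogorov and Tikhomirov \cite{KT}, a bounded subset of $C^q([-R,R]^d,\R^n)$ can be partitioned into at most $\exp(C\varepsilon^{-d/q})$ sets of diameter at most $\varepsilon$ in the supremum norm, for $0<\varepsilon<1$. Apply this to the maps $Y_{\tau,\omega}$, with $\varepsilon=e^{-L\tau}$ and $q>2dL/\eta$. For large $\tau$ this splits $\U$ into at most $\exp(e^{\eta\tau/2})$ classes. By (\ref{nbhd}), controls in the same class satisfy $\Gamma^R_{\tau,\omega}\subset\Gamma^{R+1}_{\tau,\omega'}$.

In each class choose $\omega'$ with $\kappa_{\omega'}\le2\kappa_\omega$ for all $\omega$ of that class. By (\ref{tail}), with positive probability $\nu_{\omega'}\le2e^{\eta\tau}m_{\omega'}$ for all the chosen controls. For such a $\gamma$, the left-hand side of (\ref{good}) is at most $Ce^{2\eta\tau}b^{2k}\kappa_\omega$ for every $\omega$. Hence $\gamma\in\mathcal G(R,\eta)$ if $\tau$ is large.
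\end{proof}

The second lower bound concerns individual smooth curves.

\begin{theorem}\label{thm:lowcurve}
Assume {\rm(H)} with $n=1$ and $d\ge2$, and let $j\ge1$. Let $\gamma:[0,1]\to\R^d$ be a smooth embedding whose $j$-jet at some $\theta_0$ is not in $\overline{\Sigma^j_1}$. Then
\[
P_{inv}(f,K_\gamma,Q)\ge\Pi_{1/j}(f)
\]
for every $f$ and every bounded $Q$ for which $(K_\gamma,Q)$ is admissible.
\end{theorem}

\begin{proof}
Put $h_\omega=\gamma^y-w_\omega\circ\gamma^z$. The curve $\gamma-(h_\omega,0)$ lies in $W_\omega$, so the hypothesis implies
\[
\inf_\omega\max_{0\le i\le j}|h_\omega^{(i)}(\theta_0)|>0.
\]
The functions $h_\omega$ are bounded in $C^{j+1}$. Hence there are $c>0$ and a nondegenerate interval $I\ni\theta_0$ such that, for every $\omega$, some $i\le j$ satisfies $|h^{(i)}_\omega|\ge c$ on $I$.

We use the sublevel set estimate \cite{CCW}: if $i\ge1$ and $|h^{(i)}|\ge c$ on an interval, then $\{|h|\le\varepsilon\}$ has measure at most $C_i(\varepsilon/c)^{1/i}$ there. For $i=0$ this set is empty when $\varepsilon<c$. Therefore
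\begin{equation}\label{sublevel}
\operatorname{vol}\{\theta\in I;\ |h_\omega(\theta)|\le\varepsilon\}\le C\varepsilon^{1/j}\quad\text{for all }\varepsilon>0,\ \omega\in\U.
\end{equation}
Choose $R$ with $Q\subset\{|x|\le R\}$ and $|w_\omega|\le R$ for all $\omega$. Let $(y,z)\in\Gamma^R_{\tau,\omega}$. Since $\varphi_{\tau,\omega}(W_\omega)=W_{\omega(\tau+\cdot)}$, both $y$ and $w_\omega(z)$ are values of $Y_{\tau,\omega}(\cdot,z)$ on $[-R,R]$. Lemma \ref{lem:dist} with $s=1$ gives $|y-w_\omega(z)|\le Ce^{-\tau\rho_1(\tau,\omega)}$.

Let $\mu$ be the image under $\gamma$ of normalized Lebesgue measure on $I$. By (\ref{sublevel}),
\[
\mu(\Gamma^R_{\tau,\omega})\le Ce^{-\tau\rho_1(\tau,\omega)/j}=Ce^{-\tau\Lambda_{1/j}(\tau,\omega)},
\]
and Lemma \ref{lem:mass} applies for every $\tau$.
\end{proof}

\section{Submanifolds and curves}\label{S5}

In this section we show that the bounds meet for system (\ref{semi}) under (H). The main point is that a jet in $\Omega^N_k$ can be steered into the stable manifold of any periodic orbit. Thus high order of contact can be combined with an orbit which is nearly optimal for the potential. For $N=0$, a jet of a submanifold of $W_\omega$ means a point of $W_\omega$.

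\begin{lemma}\label{lem:steer}
(i) Assume {\rm(R$_{k,N}$)}. For every $\omega_0\in\U$ and every compact subset of $\Omega^N_k$ there is $t_0$ such that each jet of this subset can be steered within time $t_0$ to a jet of a submanifold of $W_{\omega_0}$. In particular, $\Omega^N_k=\inte\Sigma^N_k$.

(ii) Let $\omega$ be interior and let $\xi\in J^N_k$ be a jet of a submanifold of $W_\omega$. If $(\omega,\xi)$ is regular on some interval $[0,t]$, then $\xi\in\Omega^N_k$.
\end{lemma}

\begin{proof}
Concatenation of controls shows that every jet which can be steered into $\Sigma^N_k$ belongs to $\Sigma^N_k$. In (ii), the control $\omega$ steers $\xi$ to a jet in $\Sigma^N_k$. By (LC), a whole neighborhood of $\xi$ can be steered to the same jet. This proves (ii).

For (i), let $\xi\in\Omega^N_k$. Choose $t$ so small that all controls keep $\xi$ in $\Omega^N_k$ on $[0,t]$. By (R$_{k,N}$) and (LC) there are open sets $V\ni\xi$ and $\emptyset\ne V'\subset\Omega^N_k$ such that each jet in $V$ can be steered to each jet in $V'$ in time $t$. The set $V'$ contains a jet of a submanifold $S$ of some $W_\omega$.

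Let $\omega'$ equal $\omega$ on $[0,t')$ and $\omega_0(\cdot-t')$ afterwards. Let $S'\subset W_{\omega'}$ be the image of $S$ under $(y,z)\mapsto(w_{\omega'}(z),z)$. By Lemma \ref{lem:LP}(iii), for large $t'$ the submanifold $S'$ has a jet $\xi'$ in $V'$. Every jet in $V$ can be steered to $\xi'$ in time $t$, and $\varphi_{t',\omega'}$ maps $S'$ into $W_{\omega_0}$. Finitely many sets $V$ cover the given compact set. The last claim of (i) follows from the first sentence of the proof.
\end{proof}

\begin{lemma}\label{lem:D}
Assume {\rm(R$_0$)}. There is a bounded control set $D$ whose interior contains the initial points of all regular periodic pairs, and $\inte D\subset\Omega^0$. The infimum in (\ref{Pi}) may be restricted to regular periodic pairs.
\end{lemma}

\begin{proof}
Let $\omega$ be $T$-periodic and fix $u_0\in\inte U$. Define a $T$-periodic control $\omega_\varepsilon$ by using a control from (R$_0$) on $[0,\varepsilon)$ and $(1-\varepsilon)\omega+\varepsilon u_0$ on $[\varepsilon,T)$. Together with its periodic solution it forms a regular periodic pair. As $\varepsilon\to0$ we have $\omega_\varepsilon\to\omega$ in $L^1([0,T])$. Hence $S_Tf(\omega_\varepsilon)\to S_Tf(\omega)$, and $\varphi_{T,\omega_\varepsilon}\to\varphi_{T,\omega}$ in $C^1$ by Gronwall's lemma. The fixed points converge, being unique and uniformly bounded, and so do the exponents. This proves the last claim.

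Let $(\omega_0,x_0)$ and $(\omega_1,x_1)$ be regular periodic pairs. By Lemma \ref{lem:steer} with $N=0$, the point $x_0$ lies in $\Omega^0$ and can be steered into $W_{\omega_1}$. From there it can be steered close to $x_1$, and by (LC) to every point near $x_1$. The same holds with the roles exchanged. So the set of points which can be both reached from $x_0$ and steered to $x_0$ contains a neighborhood of every such $x_1$. This set is controlled invariant and its points can be steered to one another. It is therefore contained in a control set $D$.

Each point of $D$ can be steered close to $x_0$, and then to $x_0$. Thus $D\subset\Sigma^0$, which gives $\inte D\subset\Omega^0$ and bounds $y$ on $D$. Finally, $z$ is bounded on the set reachable from $x_0$, because $g$ is bounded and $A^-$ is stable. The closure of this set contains $D$.
\end{proof}

From now on $D$ is this control set. Let $r\ge1$ and let $N=\lceil r\rceil-1$ be the largest integer less than $r$. Let $1\le k\le d$, with $k\le d-n$ if $r>1$. Denote by $\mathcal E^r_k$ the set of $C^r$-embeddings $[0,1]^k\to\inte D$ all of whose $N$-jets lie in $\Omega^N_k$. For $r=1$ the condition on jets holds automatically.

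\begin{theorem}\label{thm:sub}
Assume {\rm(H)} and {\rm(R$_{k,N}$)}, with $r,k,N$ as above. Then $\mathcal E^r_k$ is a nonempty open subset of $C^r([0,1]^k,\R^d)$. For every $\gamma\in\mathcal E^r_k$, every bounded $Q\supset D$ and every $f\in C(U,\R)$,
\[
P_{inv}(f,K_\gamma,Q)\le\Pi_{k/r}(f).
\]
For $\gamma$ in a residual subset of $\mathcal E^r_k$, equality holds for all these $Q$ and $f$.
\end{theorem}

\begin{proof}
Openness is clear, and so is nonemptiness for $r=1$. For $r>1$, extend a control from (R$_{k,N}$) periodically. Its periodic point lies in $\inte D$. By Lemma \ref{lem:steer}(ii), any small smooth $k$-cube in its stable manifold near this point belongs to $\mathcal E^r_k$.

Let $\gamma\in\mathcal E^r_k$ and let $(\omega_0,x_0)$ be any regular periodic pair. Given $\ell\in(0,1)$, divide $[0,1]^k$ into at most $C\ell^{-k}$ cubes of side at most $\ell$. Let $\theta_0$ be the center of one of them. By Lemma \ref{lem:steer}(i), there are $t\le t_0$ and $\omega$ such that the $N$-jet of $\tilde\gamma=\varphi_{t,\omega}\circ\gamma$ at $\theta_0$ is the jet of a submanifold of $W_{\omega_0}$. Here $t_0$ does not depend on $\theta_0$ or $\ell$.

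The function $\tilde\gamma^y-w_{\omega_0}\circ\tilde\gamma^z$ is bounded in $C^r$, uniformly in $t\le t_0$ and $\omega$. Its derivatives of order at most $N$ vanish at $\theta_0$. By Taylor's theorem, its modulus is at most $C\ell^r$ on the cube. So $C\ell^{-k}$ controls steer $K_\gamma$ to within $C\ell^r$ of a fixed compact subset of $W_{\omega_0}$. An iterate of the period map sends this subset into the local stable manifold. Hence $K_\gamma$ is $(k/r)$-compressible for $(\omega_0,x_0)$.

Theorem \ref{thm:upper} and Lemma \ref{lem:D} give the inequality. Theorem \ref{thm:lowgen} gives generic equality.
\end{proof}

\begin{remark}\label{rem:vol}
Under (H) and (R$_0$), every compact $K\subset D$ of positive volume satisfies $P_{inv}(f,K,Q)=\Pi_n(f)=\Pi_d(f)$ for bounded $Q\supset D$. Indeed, Lemma \ref{lem:dist} with $s=n$ gives $\operatorname{vol}\Gamma^R_{\tau,\omega}\le Ce^{-\tau\Lambda_n(\tau,\omega)}$, so Lemma \ref{lem:mass} and Corollary \ref{cor:box} apply. This is the pressure analogue of the entropy formula of da Silva and Kawan \cite{DSK16}.
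\end{remark}

For $C^\infty$-curves, smoothness no longer limits the order of contact. It is limited instead by the uniform bounds on the stable manifolds. Let $\mathcal C$ be the space of smooth embeddings $[0,1]\to\inte D$ with the $C^\infty$-topology. For $j\ge1$ define
\[
\mathcal C_j:=\{\gamma\in\mathcal C;\ \text{all $(j-1)$-jets of $\gamma$ lie in }\Omega^{j-1}_1,\ \text{and some $j$-jet is not in }\overline{\Sigma^j_1}\}.
\]

\begin{theorem}\label{thm:curves}
Assume {\rm(H)} with $n=1$ and $d\ge2$, and assume {\rm(R$_{1,N}$)} for all $N$. Then the sets $\mathcal C_j$, $j\ge1$, are nonempty, open and pairwise disjoint, and their union is dense in $\mathcal C$. Let $K_0\subset D$ be compact with positive volume and let $Q\supset D$ be bounded. Then for every $\gamma\in\mathcal C_j$ and every $f\in C(U,\R)$,
\[
P_{inv}(f,K_\gamma,Q)=\inf_{T,\omega}\Big\{\frac{\rho_1(T,\omega)}j+\frac1T\int_0^Tf(\omega(t))\,dt\Big\}=\frac1jP_{inv}(jf,K_0,Q).
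\]
In particular, $h_{inv}(K_\gamma,Q)=h_{inv}(K_0,Q)/j>0$.
\end{theorem}

\begin{proof}
Since $\mathcal C_j\subset\mathcal E^j_1$, Theorems \ref{thm:sub} and \ref{thm:lowcurve} show that the pressure equals $\Pi_{1/j}(f)=\Pi_1(jf)/j$. Remark \ref{rem:vol} gives the second equality. As $\Pi_1(0)\ge\alpha>0$, the sets $\mathcal C_j$ are disjoint. They are clearly open.

\textbf{Claim:} For $j\ge1$ and $\gamma\in\mathcal C$, an arbitrarily $C^{j-1}$-small change of $\gamma^y$ produces a $j$-jet outside $\overline{\Sigma^j_1}$.

Fix $\theta_0\in(0,1)$. If the $j$-jet at $\theta_0$ lies in $\overline{\Sigma^j_1}$, then $|(\gamma^y)^{(j)}(\theta_0)|$ is bounded by a constant depending only on the system, $j$ and $\gamma^z$. This follows from the chain rule and Lemma \ref{lem:LP}(iii). Add $\varepsilon^{j-1/2}\psi((\theta-\theta_0)/\varepsilon)$ to $\gamma^y$, where $\psi$ is smooth with compact support and $\psi^{(j)}(0)=1$. This function tends to $0$ in $C^{j-1}$ as $\varepsilon\to0$, while its $j$-th derivative at $\theta_0$ tends to infinity. The claim follows.

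To see that $\mathcal C_j\ne\emptyset$, take a smooth arc $\gamma\in\mathcal E^j_1$ inside a stable manifold, as in the proof of Theorem \ref{thm:sub}, and apply the claim. The new curve is an embedding because $\gamma^z$ is one. It still lies in $\inte D$, and its $(j-1)$-jets remain in $\Omega^{j-1}_1$.

Finally, let $\mathcal V\subset\mathcal C$ be nonempty and open. It contains a $C^l$-neighborhood of some curve for some $l\ge1$. By the claim, there is a smallest $j$ such that some $\gamma\in\mathcal V$ has a $j$-jet outside $\overline{\Sigma^j_1}$. Since $\inte D\subset\Omega^0$, we have $j\ge1$. By minimality, the $(j-1)$-jets of all curves in $\mathcal V$ lie in $\overline{\Sigma^{j-1}_1}$. These jets form an open subset of $J^{j-1}_1$, as one sees by adding small polynomials to the curves. Hence they lie in $\Omega^{j-1}_1$, and $\gamma\in\mathcal C_j$.
\end{proof}

\begin{remark}
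Theorem \ref{thm:curves} is restricted to $k=n=1$. The values taken on generic $C^\infty$-submanifolds with $2\le k<d$, and on generic $C^\infty$-curves when $n\ge2$, are not determined here.
\end{remark}

\section{Further applications}\label{S6}

This section compares linear systems with their generic perturbations, shows that arbitrary compact sets behave differently from submanifolds, and ends with explicit curves in each class $\mathcal C_j$.

\subsection{Linear systems and their perturbations}

Let $g=Bu$ with $(A,B)$ controllable. Then (R$_0$) holds. All periodic orbits have the same exponents, and so
\[
\Pi_s(f)=\min_{u\in U}f(u)+\sum_{i=1}^dc_i(s)(\operatorname{Re}\lambda_i)^+,
\]
where the eigenvalues $\lambda_i$ of $A$ are ordered by decreasing real part. For $s=d$ this is the value found in \cite[Theorem 5.2]{CCS20}. By Theorem \ref{thm:sub}, a generic $k$-dimensional $C^1$-submanifold of $\inte D$ has the value with $s=k$.

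Now let $n=1$ and $d\ge2$. The stable manifolds are hyperplanes $\{y=\text{const}\}$, and a curve $\gamma\in\mathcal C$ has only two possible pressures. If $\gamma^y$ is not constant, Corollary \ref{cor:box} and Theorem \ref{thm:lowcurve} with $j=1$ give $\min f+\lambda_1$. If $\gamma^y$ is constant, steering one point of $K_\gamma$ to a regular periodic point moves all of $K_\gamma$ into its stable manifold. Then $K_\gamma$ is $0$-compressible and the pressure is $\min f$.

The next result shows that this behavior is exceptional. Fix $A$ and $U$, and let $\mathcal X$ be the set of maps $g$ satisfying (H), with the topology of uniform convergence of each derivative on $\R^d\times U$. It is an open subset of a Fr\'echet space.

\begin{proposition}\label{prop:gen}
For a residual, and hence dense, set of $g\in\mathcal X$, all conditions {\rm(R$_{k,N}$)} hold.
\end{proposition}

\begin{proof}
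Fix distinct $u^1,u^2\in\inte U$. Put $F_i=F(\cdot,u^i)$ and $X_i=\partial_{u_1}F(\cdot,u^i)$, and consider two properties.

(a) $F_1$ and $F_2$ have no common zero.

(b) For $i=1,2$, all $N$ and all $x$ with $F_i(x)\ne0$, the $N$-jets at $x$ of the fields $\operatorname{ad}^l_{F_i}X_i$, $l\ge0$, span the space of $N$-jets of vector fields at $x$.

Prolongation preserves Lie brackets. The value of a prolonged field at a jet $\xi$ over $x$ depends linearly on the $N$-jet of the field at $x$, and these values fill $T_\xi J^N_k$. Thus, by (b) and the rank criterion for time-varying linear systems \cite[Corollary 3.5.18]{Son}, the pair $(u^i,\xi)$ is regular on every interval $[0,t]$ whenever $F_i(x)\ne0$. Use $u^1$ on $[0,t/2)$ and $u^2$ on $[t/2,t]$. If $F_1(x)\ne0$, this control is regular on the first half. Otherwise the base point is still $x$ at time $t/2$, and by (a) the control is regular on the second half. So (a) and (b) imply every (R$_{k,N}$).

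Property (a) is open, since the zeros stay in a bounded set. It is dense, since $F_1$ has at most one zero and $F_2$ can be shifted by a constant without changing $F_1$.

Fix $i$, $N$ and $R\in\mathbb N$. By compactness, (b) restricted to $\{|x|\le R,\ |F_i(x)|\ge1/R\}$ is an open condition. It remains to show that it is dense. Let $q$ be the dimension of the space of $N$-jets of vector fields, and put $p=q+d$. Add $(u_1-u^i_1)e^{-|x|^2}V(x)$ to $g$, where $V$ is a polynomial vector field of degree less than $p(N+1)$. This leaves $F_i$ unchanged and replaces $X_i$ by $X=X_i+e^{-|x|^2}V$.

Form the $q\times p$ matrix whose columns are the $N$-jets at $x$ of $\operatorname{ad}_{F_i}^{l(N+1)}X$, $0\le l<p$. Near a point with $F_i(x)\ne0$ there are coordinates with $F_i=\partial_1$. In these coordinates the entries are distinct partial derivatives of the components of $X$, of order less than $p(N+1)$. So the matrix is a surjective affine function of $V$. The matrices of rank less than $q$ form a finite union of manifolds of codimension at least $p-q+1=d+1$. By the parametric transversality theorem, for almost every $V$ the matrix has rank $q$ at all $x$ with $F_i(x)\ne0$. This proves density, and Baire's theorem completes the proof.
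\end{proof}

\subsection{Arbitrary compact sets}

For the sets in Section \ref{S5} with an exact formula, one number $s$ describes the pressure for all potentials. The following scalar system, which is not of the form (\ref{semi}), shows that this can fail for other compact sets. Let $0<\vartheta<1$ and consider
\[
\dot x=u_1x+u_2,\qquad(u_1,u_2)\in[\vartheta,1]\times[-1,1],
\]
with the control set $D=(-1/\vartheta,1/\vartheta)$. Let $K\subset D$ be compact and $f_s(u)=-su_1$, $0\le s\le1$. Up to bounded factors, $a_\tau(f_s,K,D)$ equals
\begin{equation}\label{inter}
\inf\Big\{\sum_i|I_i|^s;\ \text{the intervals $I_i$ cover $K$ and }e^{-\tau}\le|I_i|\le e^{-\vartheta\tau}\Big\}.
\end{equation}
Indeed, if the affine map $\varphi_{\tau,\omega}$ has slope $1/\ell$, then $\omega$ has weight $\ell^s$, and the points it keeps in $D$ lie in an interval of length $2\ell/\vartheta$. Conversely, take an interval of length $e^{-u_1\tau}$ and split its intersection with $K$ into a fixed large number of short pieces. Steer one point of each piece to $0$ in bounded time, and then apply the constant control $(u_1,0)$.

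By (\ref{inter}), $h_{inv}(K,D)$ is $\vartheta$ times the upper box dimension of $K$. The zero of $s\mapsto P_{inv}(f_s,K,D)$, however, is the upper $\vartheta$-intermediate dimension of Falconer, Fraser and Kempton \cite{FFK}. This dimension is characterized in \cite{BFF} as the value of $s$ for which (\ref{inter}) has upper exponential growth rate zero.

Take $K=\{0,1,\frac12,\frac13,\dots\}$, which has box dimension $\frac12$, and define $\Pi_s$ by the periodic orbits of this system. The entropy is $\vartheta/2$, so $\Pi_{1/2}$ is the only candidate for the pressure. Let $s=\vartheta/(1+\vartheta)$. Cover the $\lceil e^{s\tau}\rceil$ largest points by intervals of length $e^{-\tau}$ and the rest by intervals of length $e^{-\vartheta\tau}$. This shows that (\ref{inter}) stays bounded. Hence
\[
P_{inv}(f_s,K,D)\le0<(\tfrac12-s)\vartheta=\Pi_{1/2}(f_s).
\]

\subsection{Example}

Consider the planar system
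\[
\dot y=y+\sin z,\qquad\dot z=-z+u,\qquad u\in[-1,1].
\]
It satisfies (H) after rescaling $y$. All periodic orbits have exponents $\pm1$, so $\Pi_s(f)=s+\min f$ for $0\le s\le1$.

A nonvertical $N$-jet has coordinates $(z,p_0,\dots,p_N)$ with $p_i=d^iy/dz^i$. The prolongation is
\[
\dot z=-z+u,\qquad\dot p_i=(i+1)p_i+\sin^{(i)}(z),\quad0\le i\le N.
\]
Let $u\in(-1,1)$ be constant and $z(0)\ne u$. If the linearization were not controllable on an interval, the adjoint equation would give numbers $b_i$, not all zero, with
\[
\sum_{i=0}^Nb_ie^{-(i+1)t}\sin^{(i+1)}(z(t))\equiv0.
\]
Here $e^{-t}$ is a nonconstant affine function of $z(t)$. Since sine and cosine are linearly independent over the polynomials, this is impossible. Using two different constants in succession, as in Proposition \ref{prop:gen}, we obtain (R$_{1,N}$) for all $N$.

The origin is a regular equilibrium for $u=0$, and so it lies in $\inte D$. The stable manifolds are given by
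\[
w_\omega(z)=-\int_0^\infty e^{-t}\sin\Big(e^{-t}z+\int_0^te^{t'-t}\omega(t')\,dt'\Big)dt.
\]
In particular, $|w_\omega^{(j)}|\le1/(j+1)$ and $w_0(z)=(\cos z-1)/z$. Fix a small $z_0\ne0$. For $j\ge1$ and sufficiently small $\ell=\ell(j)>0$ let
\[
K_j=\Big\{(y,z);\ y=\frac{\cos z-1}z+2(z-z_0)^j,\ |z-z_0|\le\ell\Big\}\subset\inte D.
\]
The $(j-1)$-jet of $K_j$ at $z_0$ is that of $W_0$. It lies in $\Omega^{j-1}_1$ by Lemma \ref{lem:steer}(ii), and for small $\ell$ so do all other $(j-1)$-jets of $K_j$. The $j$-th derivative at $z_0$ is at least $3/2$, so the $j$-jet there is not in $\overline{\Sigma^j_1}$. Theorem \ref{thm:curves} gives
\[
P_{inv}(f,K_j,D)=\frac1j+\min_{u\in[-1,1]}f(u)\quad\text{for every }f\in C([-1,1],\R).
\]
Likewise, for every real $r\ge1$, a generic $C^r$-small perturbation of a short arc of $W_0$ around $z_0$ has pressure $1/r+\min f$, by Theorem \ref{thm:sub}. On initial sets of positive volume, this system and its linearization $\dot y=y+z$, $\dot z=-z+u$ have the same pressure $1+\min f$ for every potential. The pressures of curves distinguish them.

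\begin{thebibliography}{99}

\bibitem{AC} A.~Agrachev and M.~Caponigro, \emph{Controllability on the group of diffeomorphisms}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 2503--2509.

\bibitem{BFF} S.~Burrell, K.~Falconer and J.~Fraser, \emph{Projection theorems for intermediate dimensions}, J. Fractal Geom. 8 (2021), 95--116.

\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. 12 (1999), 981--1015.

\bibitem{CCS18} F.~Colonius, J.~A.~N.~Cossich and A.~J.~Santana, \emph{Invariance pressure of control sets}, SIAM J. Control Optim. 56 (2018), 4130--4147.

\bibitem{CCS20} F.~Colonius, J.~A.~N.~Cossich and A.~J.~Santana, \emph{Bounds for invariance pressure}, J. Differential Equations 268 (2020), 7877--7896. Theorem numbers refer to arXiv:1904.04768.

\bibitem{CK09} F.~Colonius and C.~Kawan, \emph{Invariance entropy for control systems}, SIAM J. Control Optim. 48 (2009), 1701--1721.

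\bibitem{CSC19} F.~Colonius, A.~J.~Santana and J.~A.~N.~Cossich, \emph{Invariance pressure for control systems}, J. Dynam. Differential Equations 31 (2019), 1--23.

\bibitem{Cor} J.-M.~Coron, \emph{Linearized control systems and applications to smooth stabilization}, SIAM J. Control Optim. 32 (1994), 358--386.

\bibitem{DSK16} A.~da Silva and C.~Kawan, \emph{Invariance entropy of hyperbolic control sets}, Discrete Contin. Dyn. Syst. 36 (2016), 97--136; arXiv:1408.2416.

\bibitem{DO} A.~Douady and J.~Oesterl\'e, \emph{Dimension de Hausdorff des attracteurs}, C. R. Acad. Sci. Paris S\'er. A 290 (1980), 1135--1138.

\bibitem{Fal} K.~Falconer, \emph{The Hausdorff dimension of self-affine fractals}, Math. Proc. Cambridge Philos. Soc. 103 (1988), 339--350.

\bibitem{FFK} K.~Falconer, J.~Fraser and T.~Kempton, \emph{Intermediate dimensions}, Math. Z. 296 (2020), 813--830.

\bibitem{HPS} M.~Hirsch, C.~Pugh and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

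\bibitem{Kaw11} C.~Kawan, \emph{Invariance entropy of control sets}, SIAM J. Control Optim. 49 (2011), 732--751.

\bibitem{Kaw13} C.~Kawan, \emph{Invariance Entropy for Deterministic Control Systems}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{Kaw20} C.~Kawan, \emph{Control of chaos with minimal information transfer}, arXiv:2003.06935.

\bibitem{KDS} C.~Kawan and A.~da Silva, \emph{Invariance entropy for a class of partially hyperbolic sets}, arXiv:1711.01181.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959), no.~2, 3--86.

\bibitem{Son} E.~D.~Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.

\bibitem{Yao} S.~Yao, \emph{Invariance entropy in the dust}, arXiv:2607.02279.

\bibitem{Yom83} Y.~Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann. 264 (1983), 495--515.

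\bibitem{Yom87} Y.~Yomdin, \emph{Volume growth and entropy}, Israel J. Math. 57 (1987), 285--300.

\end{thebibliography}

\end{document}
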